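# Low-order margins and regional risk for max-stable processes with convex storms

Claude

*Autonomous unpublished manuscript*

### Abstract

Max-stable processes are usually fitted to pairs of sites, sometimes checked on triples, and then used to compute the probability of an exceedance somewhere in a large region. This paper asks how many sites must be modelled jointly for that probability to be determined. We consider locally bounded processes whose storms have open convex level sets, and convex regions. For every discrete index set, and for $\mathbb R^m\times\mathbb Z^n$ with $m\le2$, the required order is exactly the Helly number of the index set. It is therefore three in the plane, four on a planar grid, and six for continuous space and discrete time. Neither stationarity nor smoothness is assumed. For $m\ge3$ we give bounds. For isotropic planar moving maxima with convex storms, a perfect bivariate fit can misstate the rate of storms by any factor, but a perfectly fitting model with circular storms is conservative. Finally, in the moving-disc model of Huser and Davison, under moment and non-degeneracy conditions, the trivariate margins determine an arbitrary joint law of radius, duration and velocity, whereas the bivariate margins do not.

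**Keywords:** Composite likelihood; Extremal coefficient; Helly number; Identifiability; Max-stable process; Random set.

## 1 Introduction

A max-stable process can be regarded as the upper envelope of a Poisson collection of storms (de Haan, 1984; Smith, 1990; Schlather, 2002). Its high-dimensional densities are rarely tractable, so inference generally rests on pairs of sites (Padoan et al., 2010). The quantity of practical interest, however, is often the probability that a high level is exceeded anywhere in a catchment during a given period, and this involves all sites at once. Huser and Davison (2012) fitted a space-time storm model to hourly rainfall by pairwise likelihood. They asked whether such a fit captures interactions of higher order, examined trivariate extremal coefficients, and reported quite different parameter values with similar bivariate properties. Their analysis raises a basic question: how far must such checks go before the regional risk is pinned down?

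Composite likelihoods of higher order have mainly been studied for their efficiency within a parametric family (Genton et al., 2011; Castruccio et al., 2016; Huser et al., 2022). Outside such families, low-order extremal coefficients give only inequalities for those of higher order (Schlather and Tawn, 2002), and very different processes can share all their pairwise coefficients (Strokorb et al., 2014). Two positive results are relevant. For time series satisfying a local condition that excludes repeated upcrossings within a cluster, consecutive pairs determine the extremal index (Chernick et al., 1991). The preprint *Hüsler–Reiss meet Black–Scholes* (2026) shows that a Hüsler–Reiss law of rank $q$ is determined by its margins of order $q+1$; this concerns one particular storm shape.

We suppose instead that each storm is a single cell, in the sense that its level sets are convex. Shapes, sizes and positions are otherwise arbitrary. In the plane, no finite order of margins determines the law of every such process. We show that the risk over convex regions is nevertheless determined at a finite order. For discrete index sets, and for products of a lattice with a line or a plane, the smallest such order is the Helly number. With continuous space and hourly data it is six, so even perfect agreement at all sets of five space-time points is not enough.

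The closest earlier work is geometric. The discrete upper bound rests on a known identity for convex geometries (Edelman and Jamison, 1985), used by Dohmen (2003) to shorten inclusion–exclusion formulae in the manner of Naiman and Wynn (1992). Lachièze-Rey (2015) expresses the Euler characteristic of a regular planar set through three-point covariograms, and Svane (2013) studies local estimators for Boolean models with smooth grains. Corners upset counts of this kind, and they arise whenever a storm is cut by the boundary of a region. Our proof has two new ingredients. One is a uniformly bounded three-point count valid for every planar convex body. The other is a construction of stationary space-time processes that agree at all orders below the Helly number. It is related in spirit to the failure of plane sections to identify mixtures of spheroids (Cruz-Orive, 1976).

Section 2 describes the models, and Section 3 gives the main theorem. Section 4 examines what can be learned from pairs in the plane. Section 5 treats the model of Huser and Davison, whose storms are not convex, and Section 6 contains some discussion. Proofs are in the Appendix.

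## 2 Storm models and regional risk

### 2.1 Max-stable processes

Let $\mathcal X\subset\mathbb R^d$ be closed and non-empty, and consider the process with unit Fréchet margins

$$
Z(x)=\sup_{i\ge1}\xi_iW_i(x),\qquad x\in\mathcal X. \tag{1}
$$

Here the $\xi_i$ form a Poisson process of intensity $\xi^{-2}d\xi$ on $(0,\infty)$, and the $W_i$ are independent copies of a jointly measurable process $W\ge0$ with $\mathrm E\,W(x)=1$. The *$k$-variate margins* of $Z$ are its joint distributions at all sets of at most $k$ points.

When $\mathcal X=\mathbb R^m\times\mathbb Z^n$, the usual stationary examples are the moving maxima

$$
Z(x)=\sup_{i\ge1}\xi_if_i(x-y_i). \tag{2}
$$

The $(\xi_i,y_i)$ have intensity $\xi^{-2}d\xi\,dy$, with $dy$ the product of Lebesgue and counting measures, and the $f_i$ are independent copies of a profile $f\ge0$ with $\mathrm E\int f=1$. This has the form (1) with $W(x)=f(x-Y)/p(Y)$, where $Y$ is independent of $f$ and has a positive density $p$. We call $\lambda=\mathrm E\sup f$ the *storm rate*, since $\lambda/z$ storms per unit volume exceed the level $z$. On a lattice, $\lambda$ is the extremal index.

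### 2.2 Convex storms

We say that $Z$ has *convex storms* if it has a representation (1) in which

1. each level set $\{x\in\mathcal X:W(x)>r\}$, $r>0$, is open in $\mathcal X$ and is the intersection of $\mathcal X$ with a convex set; and
2. $\mathrm E\sup_{K\cap\mathcal X}W<\infty$ for every bounded $K$.

Examples are the Smith model, its locally bounded mixtures over the covariance matrix, and flat storms on bounded open convex sets such as polygons or tilted cylinders.

A *region* is a compact convex set $K\subset\mathbb R^d$. Its risk is described by one number, the extremal coefficient $\theta(K)$:

$$
\Pr\Big\{\sup_{K\cap\mathcal X}Z\le z\Big\}=\exp\{-\theta(K)/z\},\qquad \theta(K)=\mathrm E\sup_{K\cap\mathcal X}W .
$$

We use the same notation for finite sets $F\subset\mathcal X$, and put

$$
\chi(F)=\mathrm E\min_FW=\sum_{\emptyset\ne G\subset F}(-1)^{|G|-1}\theta(G).
$$

Let $k(\mathcal X)$ be the smallest $k\ge1$ such that any two processes on $\mathcal X$ with convex storms and the same $k$-variate margins have the same $\theta(K)$ for every region $K$. If there is no such $k$, put $k(\mathcal X)=\infty$.

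### 2.3 Helly numbers

The *Helly number* $h(\mathcal X)$ is the smallest $h$ with the following property: if every $h$ or fewer members of a finite family of convex sets have a common point in $\mathcal X$, then so does the whole family. Helly's theorem gives $h(\mathbb R^m)=m+1$, and Doignon (1973) showed that $h(\mathbb Z^n)=2^n$. More generally (Hoffman, 1979; Averkov and Weismantel, 2012),

$$
h(\mathbb R^m\times\mathbb Z^n)=(m+1)2^n .
$$

Call $\mathcal X$ *discrete* if its bounded subsets are finite. A finite set $F\subset\mathcal X$ is *free* if $\mathcal X\cap\operatorname{conv}F=F$ and every point of $F$ is a vertex of $\operatorname{conv}F$. For discrete $\mathcal X$, the Helly number is the supremum of the sizes of the free sets (Hoffman, 1979).

## 3 Identification of regional risk

### 3.1 Main result

Put $\kappa_0=1$, $\kappa_1=2$ and $\kappa_{m+2}=3\kappa_m$, so that $\kappa_m=m+1$ for $m\le2$. The following theorem is proved in Appendix A.

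**Theorem 1.** *Consider max-stable processes with convex storms.*

*(a) If $\mathcal X$ is discrete, then $k(\mathcal X)=h(\mathcal X)$, and for every region $K$,*

$$
\theta(K)=\sum_{\emptyset\neq F\subset K\cap\mathcal X,\ F\text{ free}}(-1)^{|F|-1}\chi(F). \tag{3}
$$

*(b) If $\mathcal X=\mathbb R^m\times\mathbb Z^n$ with $m+n\ge1$, then*

$$
(m+1)2^n\le k(\mathcal X)\le\kappa_m2^n .
$$

*In particular, $k(\mathcal X)=h(\mathcal X)$ when $m\le2$.*

*The upper bounds use only the extremal coefficients of subsets of $K$, rather than their full distributions. In (b), there are two stationary processes with finite dependence range that have the same margins of order $(m+1)2^n-1$ but different storm rates, and hence different $\theta(K)$ for all large cubes $K$.*

Table 1 lists the cases most often met in applications.

**Table 1.** Order of margins needed to determine regional risk for convex storms.

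| Index set | Setting | $k(\mathcal X)$ |
|---|---|---|
| $\mathbb Z$ or $\mathbb R$ | one station | 2 |
| $\mathbb R^2$ | continuous space | 3 |
| $\mathbb Z^2$ | gridded space | 4 |
| $\mathbb R^2\times\mathbb Z$ | continuous space, discrete time | 6 |
| $\mathbb Z^3$ | gridded space, discrete time | 8 |
| $\mathbb R^3$ | continuous space and time | 4, 5 or 6 |

Two processes with the same $k$-variate margins give the same composite likelihood of order $k$ on every dataset, whatever the lags, weights or censoring threshold. Below the Helly number, therefore, the regional risk inferred from such a fit can depend on parametric assumptions that those margins cannot check.

### 3.2 Counting storms

The coefficient $\theta(K)$ is the mean number of storms exceeding the level one somewhere in $K$, and $\chi(F)$ is the mean number exceeding it throughout $F$. The problem is thus to count convex sets by asking only whether they contain a few given points.

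An interval can be counted by its right endpoint, which requires two points. A smooth planar convex set can be counted by the rescaled area of those of its points whose close northern and eastern neighbours both lie outside it. That count can be arbitrarily large at a sharp corner pointing north-east.

We use the three points differently. A planar convex set has two short chords of given length and generic direction, one near each end. Two points locate these chords, but count them with opposite signs. The third point distinguishes the end at which the set widens from the end at which it narrows, and so removes the negative term.

### 3.3 Scope of the result

Convexity cannot simply be dropped. Without it, the parity construction in Appendix A.4 applies to any $k+1$ sites of a lattice, and no finite order suffices.

Nor can the conclusion be strengthened to determination of the whole law. Take an open disc and $k+1$ disjoint closed caps, and remove a uniformly chosen subset of the caps having even size, or one having odd size. Use the resulting convex sets as flat profiles in (2). Any $k$ points miss some cap, so the two processes have the same $k$-variate margins. But a set with one point in each cap is covered with probability $2^{-k}$ in the first case and never in the second, so the margins of order $k+1$ differ.

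## 4 Pairwise fits in the plane

Most spatial analyses use pairs, one order fewer than Theorem 1 requires. The next result, proved in Appendix B, describes what is lost for isotropic processes. Write $\chi(r)$ for $\chi(\{x,x'\})$ when $\|x-x'\|=r$, and $|K|$ and $\operatorname{Per}(K)$ for the area and perimeter of $K$.

**Theorem 2.** *Let $Z$ be a moving maximum (2) on $\mathbb R^2$ whose profile gives convex storms and has a rotation-invariant law. Then $\chi$ is convex and, for every non-empty region $K$,*

$$
\theta(K)=1-\tfrac12\chi'(0+)\operatorname{Per}(K)+\lambda|K|,\qquad
\lambda\le\frac2\pi\int_{(0,\infty)}\frac{\chi''(dr)}r . \tag{4}
$$

*The bound is an equality if all level sets are discs. Moreover, for every $c>1$ there are two such processes, both mixtures of Smith models, with identical bivariate distributions and storm rates in the ratio $c$.*

Pairs thus determine the perimeter term in (4) but not the area term, which dominates for large regions. If a model with circular storms reproduces the pairwise extremal coefficients exactly, it gives an upper bound for the risk of every region.

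The bound may be far from tight. The proof shows that randomly oriented Gaussian storms with axis ratio $\gamma$ have the same bivariate distributions as a mixture of circular ones whose storm rate is larger by the factor $(\gamma+\gamma^{-1})/2$. For $\gamma=4$, the circular model fits all pairs perfectly and more than doubles the rate.

## 5 The moving-disc model

Huser and Davison (2012) take $\mathcal X=\mathbb R^2\times\mathbb R$ and use (2) with

$$
f(s,t)\propto\max\{0,\varepsilon(s,t)\}\,1_{\mathcal B}(s,t),\qquad
\mathcal B=\{(s,t):0<t<D,\ \|s-Vt\|<R\}. \tag{5}
$$

Here $\varepsilon$ is a stationary standard Gaussian field with correlation function $\rho$, independent of the radius $R>0$, duration $D>0$ and velocity $V$. The Gaussian factor destroys convexity, so Theorem 1 does not apply. The special shape of $\mathcal B$ permits a separate argument, given in Appendix C.

**Theorem 3.** *In model (5), suppose that the finite-dimensional distributions of $\varepsilon$ are non-singular, and let $(R,D,V)$ have any joint law with $\mathrm E\{(R^2+R^4)D\}<\infty$. Then the trivariate margins determine the law of $(R,D,V)$ and all finite-dimensional distributions of $Z$. For every $\rho$, there are two different compactly supported laws of $(R,D,V)$ that give the same bivariate margins.*

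Within this class, triples are therefore exactly what must be checked. The counterexample allows dependence between $R$, $D$ and $V$. It does not show that the parametric submodel fitted by Huser and Davison is unidentifiable.

## 6 Discussion

For single-cell storms, the order of dependence that governs regional risk is finite in Euclidean and lattice settings. In the cases settled by Theorem 1 it is a classical invariant of the set on which the process is indexed. Formula (3) also suggests a diagnostic for a station network, since both sides can be estimated without a model and they must agree if the storms are convex.

These are results on identification, and they give no rates of estimation. In continuous space they use margins at arbitrarily close sites. They do not cover storms with rough profiles, such as those of most Brown–Resnick processes. We have also not determined $k(\mathbb R^m\times\mathbb Z^n)$ for $m\ge3$. The first open case is whether four points suffice for arbitrary convex storms in continuous space and time.

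# Appendix

## A Proof of Theorem 1

### A.1 The discrete count

Let $\mathcal X$ be discrete, and let $A\neq\emptyset$ be its intersection with a bounded convex set. We recall the proof of the identity (Edelman and Jamison, 1985)

$$
\sum_{\emptyset\ne F\subset A,\ F\text{ free}}(-1)^{|F|-1}=1. \tag{6}
$$

In the sum $\sum_{G\subset A}(-1)^{|G|}=0$, group the terms according to $H=\mathcal X\cap\operatorname{conv}G$, which is a subset of $A$. The sets $G$ giving a particular $H$ are the subsets of $H$ containing all vertices of $\operatorname{conv}H$. Their signs cancel unless every point of $H$ is a vertex, that is, unless $H$ is free or empty. This proves (6).

Write $B_r=\{x\in K\cap\mathcal X:W(x)>r\}$. For any $\mathcal X$ and finite non-empty $F\subset K\cap\mathcal X$,

$$
\theta(K)=\int_0^\infty\Pr(B_r\ne\emptyset)\,dr,\qquad \chi(F)=\int_0^\infty\Pr(F\subset B_r)\,dr. \tag{7}
$$

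Applying (6) to $B_r$ gives (3), and hence the upper bound in (a).

### A.2 The planar count

**Lemma A.1.** *There are bounded smooth functions $\Phi_{j,\delta}$ on $(\mathbb R^2)^3$, for $j\ge1$ and $\delta>0$, and constants $C_j$, such that*

$$
T_{j,\delta}(B)=\int_{B^3}\Phi_{j,\delta}(p,q,z)\,dp\,dq\,dz
$$

*has the following properties for every bounded convex $B\subset\mathbb R^2$ with non-empty interior:*

1. $|T_{j,\delta}(B)|\le C_j$;
2. *$T_j(B)=\lim_{\delta\to0}T_{j,\delta}(B)$ exists and $|T_j(B)|\le1$;*
3. *$T_j(B)\to1$ as $j\to\infty$.*

*Proof.* We first construct the kernel. Take a smooth $g:\mathbb R\to[0,1]$ equal to one on $(-\infty,1]$ and zero on $[2,\infty)$, and put

$$
G_j(s,t)=g\{j(s-t)\}\,g(s/j)\,g(-t/j),\qquad \phi_j=-\frac{\partial^2G_j}{\partial s\,\partial t}.
$$

On $\{s-t<1/j\}$ the first factor is constant. There $\phi_j\ne0$ would require $s\ge j$ and $t\le-j$, which is impossible. Hence $\phi_j$ is supported in the compact set

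$$
\{1/j\le s-t\le2/j,\ s\le2j,\ t\ge-2j\}\subset\{s>t\}.
$$

Since $G_j$ vanishes for $s\ge2j$ and for $t\le-2j$,

$$
\iint_{s>a,\ t<b}\phi_j(s,t)\,ds\,dt=G_j(a,b), \tag{8}
$$

with infinite values of $a\neq b$ interpreted as limits.

For $c\in\mathbb R^2\setminus\{0\}$, let $c^\perp$ be its anticlockwise rotation through a right angle, and write $w=xc+yc^\perp$. The map

$$
w\mapsto(s,t)=\Big(\frac xy,\frac{x-1}y\Big)
$$

is a diffeomorphism from $\{y>0\}$ onto $\{s>t\}$. Fix a smooth probability density $\mu$ with compact support in $\mathbb R^2\setminus\{0\}$. Define $\psi_j$ by

$$
\psi_j(c,w)\,dw=\mu(c)\,\phi_j(s,t)\,ds\,dt\quad(y>0),
$$

with $\psi_j=0$ elsewhere. This function is smooth and compactly supported. Finally, let

$$
\Psi(p,q,z)=\delta^{-4}\psi_j\Big(\frac{q-p}\delta,\frac{z-p}\delta\Big),\qquad
\Phi_{j,\delta}=(\partial_{p_1}\partial_{q_2}-\partial_{p_2}\partial_{q_1})\Psi .
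$$

We next express $T_{j,\delta}$ through chords. We may take $B$ open. The divergence theorem in $p$ and in $q$ gives

$$
T_{j,\delta}(B)=\int_B\int_{\partial B}\int_{\partial B}\Psi(p,q,z)\det(n_p,n_q)\,ds_p\,ds_q\,dz ,
$$

where $n_p$ is the outward unit normal and $ds_p$ is arc length. The Lipschitz map $(p,q)\mapsto v=q-p$ has absolute Jacobian $|\det(n_p,n_q)|$.

Discard the countably many directions of segments in $\partial B$. In positively oriented orthogonal coordinates with first axis along $v$, write

$$
B=\{(x,y):l(y)<x<r(y),\ y_-<y<y_+\}.
$$

Here $l$ is convex, $r$ is concave, and $r-l$ tends to zero at both ends. For almost every $v\in B-B$ there are thus exactly two chords with vector $v$. Denote the initial points of the lower and upper chords by $p^-(v)$ and $p^+(v)$. As $n_p$ and $n_q$ are positive multiples of $(-1,l')$ and $(1,-r')$, the determinant has the sign of $r'-l'$. This is positive at the lower chord and negative at the upper one. The area formula now yields

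$$
T_{j,\delta}(B)=\iint\psi_j(c,w)\big[1_B\{p^-(\delta c)+\delta w\}-1_B\{p^+(\delta c)+\delta w\}\big]\,dw\,dc, \tag{9}
$$

the bracket being zero if $\delta c\notin B-B$. Property 1 follows with $C_j=\int|\psi_j|$.

To find the limit, fix a direction $c$ that was not discarded, and use the basis $(c,c^\perp)$. If either chord lies at height $\eta$, then $r(\eta)-l(\eta)=\delta$. For $y>0$, the corresponding indicator in (9) equals one exactly when

$$
\eta+\delta y<y_+,\qquad
s>\frac{l(\eta+\delta y)-l(\eta)}{\delta y},\qquad
t<\frac{r(\eta+\delta y)-r(\eta)}{\delta y}. \tag{10}
$$

For the lower chord, $\eta\to y_-$ as $\delta\to0$. By convexity, the two quotients tend to the one-sided derivatives $a=l'(y_-)$ and $b=r'(y_-)$, where $-\infty\le a<b\le\infty$. The indicator therefore tends to $1\{s>a,\ t<b\}$ for almost every $(s,t)$.

For the upper chord, $\eta\to y_+$. Let $a'=l'(y_+)$ and $b'=r'(y_+)$ be the one-sided derivatives there, so that $\infty\ge a'>b'\ge-\infty$. Along any sequence for which the first condition in (10) holds, the quotients tend to $a'$ and $b'$. The indicator is therefore eventually zero if $s<a'$ or $t>b'$. If instead $s>a'$ and $t<b'$, then

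$$
\frac1y=s-t>a'-b'=\lim_{\delta\to0}\frac\delta{y_+-\eta},
$$

so the first condition in (10) eventually holds, and then so do the others. This indicator thus tends to $1\{s>a',\ t<b'\}$ almost everywhere.

By (8) and dominated convergence,

$$
T_j(B)=\int\mu(c)\{G_j(a,b)-G_j(a',b')\}\,dc ,
$$

where the four slopes depend on $c$. As $0\le G_j\le1$, property 2 holds. Since $a<b$ and $a'>b'$, we have $G_j(a,b)\to1$ and $G_j(a',b')\to0$, which gives property 3. ∎

### A.3 The upper bound in (b)

Let $\sigma$ be a finite signed measure on a space $\Omega$, and let $B=B_\omega$ be sets for which $1\{x\in B_\omega\}$ is jointly measurable. Call this family *$k$-null* if

$$
\sigma(x_1,\ldots,x_k\in B)=0
$$

for all $x_1,\ldots,x_k$, repetitions being allowed.

**Lemma A.2.** *Suppose that the $B_\omega$ are bounded convex subsets of an affine space of dimension $a\le2$, each either empty or with non-empty interior. If the family is $(a+1)$-null, then $\sigma(B\ne\emptyset)=0$.*

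*Proof.* The case $a=0$ is immediate. For $a=1$, the function

$$
\delta^{-1}\int1_B(x)\{1-1_B(x+\delta)\}\,dx=\min(1,|B|/\delta)
$$

has $\sigma$-integral zero and converges boundedly to $1\{B\ne\emptyset\}$. For $a=2$, Fubini's theorem gives $\int T_{j,\delta}(B)\,d\sigma=0$. Let $\delta\to0$ and then $j\to\infty$, using Lemma A.1 and dominated convergence each time. Here and below the $B_\omega$ are taken to lie in one fixed bounded set, which justifies the use of Fubini's theorem. ∎

**Lemma A.3.** *Let $\mathcal X=\mathbb R^m\times\mathbb Z^n$ and let $K$ be a region. Suppose that each $B_\omega$ is a relatively open subset of $K\cap\mathcal X$ and is the intersection of $\mathcal X$ with a convex set. If the family is $\kappa_m2^n$-null, then $\sigma(B\ne\emptyset)=0$.*

*Proof.* For $n=0$ and $m\le2$, apply Lemma A.2 in the affine hull of $K$.

Suppose that the assertion holds on $\mathbb R^{m'}$ with order $k$. Let $(\mathcal Y,\ell)$ be either $(\mathbb R^2,3)$ or $(\mathbb Z^n,2^n)$. We show that it holds on $\mathbb R^{m'}\times\mathcal Y$ with order $k\ell$, which completes the proof by induction.

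For $y\in\mathcal Y$, the slice $B^y=\{x:(x,y)\in B\}$ is convex and relatively open in the slice $K^y$. Fix $y_1,\ldots,y_\ell$. We claim that for $0\le i\le\ell$ and all non-empty sets $F_{i+1},\ldots,F_\ell$ of at most $k$ points,

$$
\sigma\big(B^{y_1}\ne\emptyset,\ldots,B^{y_i}\ne\emptyset,\ F_{i+1}\subset B^{y_{i+1}},\ldots,F_\ell\subset B^{y_\ell}\big)=0 .
$$

For $i=0$ this is $k\ell$-nullity. To pass from $i$ to $i+1$, restrict $\sigma$ to the event defined by all the conditions except that involving $F_{i+1}$. Under the restricted measure the slices $B^{y_{i+1}}$ are $k$-null, and the assertion on $\mathbb R^{m'}$ applies.

The case $i=\ell$ says that the projections $\pi B=\{y:B^y\ne\emptyset\}$ are $\ell$-null. They are jointly measurable, because $B^y\neq\emptyset$ can be tested at the nearest points in $K^y$ to a fixed dense sequence.

If $\mathcal Y=\mathbb R^2$, each non-empty $\pi B$ is convex with non-empty interior in the affine hull of $\pi K$, and Lemma A.2 applies.

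If $\mathcal Y=\mathbb Z^n$, then $\pi B$ is the intersection of $\mathbb Z^n$ with a convex subset of the projection of $K$. A free subset of $\mathbb Z^n$ has at most $2^n$ points, since two points congruent modulo two have an integer midpoint that is not a vertex. Integrating (6) therefore gives $\sigma(\pi B\ne\emptyset)=0$. ∎

Now take two processes with convex storms whose extremal coefficients agree on subsets of $K\cap\mathcal X$ of size at most $\kappa_m2^n$. For each, restrict the measure $dr\times\Pr$ to $\{B_r\ne\emptyset\}$; by (7) the restriction is finite. Let $\sigma$ be the difference of these two measures, on the disjoint union of their spaces. By (7) the family is $\kappa_m2^n$-null, and Lemma A.3 shows that the two values of $\theta(K)$ coincide.

### A.4 The lower bound in (a)

Let $1\le k<h(\mathcal X)$. Subsets of free sets are free, so there is a free set $F$ of size $k+1$, and each $G\subset F$ equals $\mathcal X\cap\operatorname{conv}G$.

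On $F$, take $W=2\cdot1_G$, where $G$ is uniform among the subsets of even size, or among those of odd size. Complete both processes by independent unit Fréchet variables outside $F$, which amounts to adding single-site storms. Both processes have convex storms.

In either case any $k$ of the indicators $1_G(x)$ are independent fair coins, so the $k$-variate margins agree. But $\theta(\operatorname{conv}F)$ equals $2(1-2^{-k})$ in the even case and $2$ in the odd case.

### A.5 The lower bound in (b)

Let $Q$ be a symmetric $(m+1)\times(m+1)$ matrix whose leading $m\times m$ block $A$ is positive definite. For $x\in\mathbb R^m$ write $\tilde x=(x,1)$, and put

$$
E_Q=\{x\in\mathbb R^m:\tilde x^{\mathsf T}Q\tilde x<0\}.
$$

The minimum of the quadratic is $\det Q/\det A$. Thus $E_Q$ is a non-empty open ellipsoid if $\det Q<0$, and is empty otherwise. For $m=0$, the ellipsoid is the point $\mathbb R^0$ and $\det A=1$.

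Let $\partial$ be the symmetric matrix of operators with entries $\partial/\partial Q_{ii}$ on the diagonal and $\tfrac12\partial/\partial Q_{ij}$ off it. Choose a smooth $\psi\ge0$, compactly supported where $A$ is positive definite, and positive at $\operatorname{diag}(1,\ldots,1,0)$. Define the finite signed measure

$$
\nu(dQ)=\{\det(\partial)\psi\}(Q)\,dQ .
$$

**Lemma A.4.** *For any $x_1,\ldots,x_m$, every function of $1_{E_Q}(x_1),\ldots,1_{E_Q}(x_m)$, including the constant function, has $\nu$-integral zero. However, $c_0=\nu(E_Q=\emptyset)$ is non-zero.*

*Proof.* Consider the image of $\nu$ under $Q\mapsto(\tilde x_i^{\mathsf T}Q\tilde x_i)_{i\le m}$. Its Fourier transform at $(a_1,\ldots,a_m)$ is

$$
\int e^{\mathrm i\operatorname{tr}(\Xi Q)}\nu(dQ)=(-\mathrm i)^{m+1}\det\Xi\int e^{\mathrm i\operatorname{tr}(\Xi Q)}\psi(Q)\,dQ,\qquad
\Xi=\sum_{i=1}^ma_i\tilde x_i\tilde x_i^{\mathsf T}.
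$$

This vanishes because $\Xi$ has rank at most $m$, which proves the first assertion.

For the second we use the symmetric Cayley identity (see Caracciolo et al., 2013): on $\{\det Q>0\}$,

$$
\det(\partial)(\det Q)^s=b(s)(\det Q)^{s-1},\qquad b(s)=\prod_{i=0}^m(s+i/2).
$$

For $s>m+1$, integration by parts gives

$$
\int_{\det Q>0}(\det Q)^s\,\nu(dQ)=(-1)^{m+1}b(s)\int_{\det Q>0}(\det Q)^{s-1}\psi(Q)\,dQ. \tag{11}
$$

Replace the last diagonal entry of $Q$ by the variable $u=\det Q$, whose derivative with respect to that entry is $\det A>0$. The integral on the right becomes $\int_0^\infty u^{s-1}\bar\psi(u)\,du$, where $\bar\psi$ is smooth and compactly supported, and $\bar\psi(0)>0$. Both sides of (11) are analytic for $\operatorname{Re}s>0$, so the equality holds there. Letting $s\downarrow0$ gives

$$
c_0=(-1)^{m+1}2^{-m}m!\,\bar\psi(0)\ne0 .\qquad ∎
$$

Attach a matrix $Q_t$ to each $t\in\{0,1\}^n$, and set

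$$
B=\bigcup_{t\in\{0,1\}^n}E_{Q_t}\times\{t\}.
$$

This set is open in $\mathcal X$. It equals $\mathcal X\cap\operatorname{conv}B$, because the only lattice points of the unit cube are its vertices.

Give $(Q_t)$ the product signed measure $\Sigma=\nu^{\otimes2^n}$. Its total mass is zero, and $\Sigma(B=\emptyset)=c_0^{2^n}\ne0$. Normalize its positive and negative parts by their common mass to obtain probability laws $P_+$ and $P_-$. Under both, $B$ lies in a fixed bounded set.

Consider fewer than $(m+1)2^n$ points of $\mathcal X$. Some slice $t\in\{0,1\}^n$ contains at most $m$ of them. Integrating first over that $Q_t$ and using Lemma A.4 shows that their indicators of membership in $B$ have the same joint law under $P_+$ and $P_-$. In particular, the mean volume $v$ of $B$ is the same under both laws. It is positive, since $P_+(B\neq\emptyset)\ne P_-(B\neq\emptyset)$.

Let $Z_\pm$ be the moving maxima with profile $1_B/v$ and law $P_\pm$. They are stationary, with convex storms and finite dependence range, and

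$$
-\log\Pr\{Z_\pm(x_i)\le z_i,\ i\le k\}=\frac1v\int\mathrm E_\pm\max_{i\le k}\frac{1_B(x_i-y)}{z_i}\,dy .
$$

For $k<(m+1)2^n$ the integrands agree for every $y$, so the $k$-variate margins agree. On the other hand, as $B$ is uniformly bounded,

$$
\lim_{L\to\infty}L^{-(m+n)}\,\theta_\pm([0,L]^{m+n})=\frac{P_\pm(B\ne\emptyset)}v=\lambda_\pm ,
$$

and $\lambda_+\ne\lambda_-$. This completes the proof of Theorem 1. ∎

## B Proof of Theorem 2

Let $M$ be the image of $dr\times\Pr$ on the non-empty level sets $B=\{f>r\}$. It is rotation invariant, has total mass $\lambda$, and satisfies $\int|B|\,dM=1$. Almost every $B$ is open and convex with finite area, and hence bounded.

We have $\theta(K)=\int|K-B|\,dM$. By the kinematic formula (Santaló, 1976), the average of $|K-B|$ over rotations of $B$ is

$$
|K|+|B|+\operatorname{Per}(K)\operatorname{Per}(B)/(2\pi).
$$

Let $c_B(y)$ be the length of the chord of $B$ at offset $y$ in a fixed direction. Then

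$$
\chi(r)=\iint\{c_B(y)-r\}_+\,dy\,dM .
$$

Hence $\chi$ is convex, and Cauchy's formula gives $-\chi'(0+)=\pi^{-1}\int\operatorname{Per}(B)\,dM$. This proves the expression for $\theta(K)$. It also gives

$$
\int_{(0,\infty)}r^{-1}\chi''(dr)=\int I(B)\,dM,
$$

where $I(B)$ is the average over directions of $\int_{c_B>0}dy/c_B(y)$. For a disc, $I(B)=\pi/2$. The bound in (4) will follow if $I(B)\ge\pi/2$ in general. The functional $\pi I(B)$ is the energy of the curve $\partial B$ studied by O'Hara and Solanes (2010), who obtain lower bounds through hyperbolic geometry. We give a direct argument.

Suppose first that $\partial B$ is smooth with positive curvature, length $L$ and tangent angle $\tau$. For arc-length parameters $p<q<p+L$, let $c$ and $\varphi$ be the length and direction of the chord from $p$ to $q$. Put $\alpha=\varphi-\tau(p)$ and $\beta=\tau(q)-\varphi$, both of which lie in $(0,\pi)$. With subscripts denoting derivatives,

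$$
\varphi_p=\frac{\sin\alpha}c,\qquad\varphi_q=\frac{\sin\beta}c,\qquad\varphi_{pq}=\frac{\sin(\beta-\alpha)}{c^2}.
$$

The invariant measure on lines is $c^{-1}\sin\alpha\sin\beta\,dp\,dq$, with each line counted twice. Therefore $2\pi I(B)=\iint\varphi_p\varphi_q\,dp\,dq$.

The difference $\beta-\alpha$ vanishes at $q=p$ and at $q=p+L$. Integration by parts in $q$ gives

$$
0\le\iint(\beta-\alpha)\varphi_{pq}\,dp\,dq
=\iint\{2\varphi_q-\tau'(q)\}\varphi_p\,dp\,dq=4\pi I(B)-2\pi^2,
$$

because $\int\varphi_p\,dp=\pi$ and $\int\tau'(q)\,dq=2\pi$. Thus $I(B)\ge\pi/2$.

For general $B$, let $w(\varphi)$ be its width across the direction $\varphi$, and let $c(\varphi,u)$ be the chord length at fraction $u$ of that width. Then

$$
I(B)=\frac1{2\pi}\int_0^{2\pi}\int_0^1\frac{w(\varphi)}{c(\varphi,u)}\,du\,d\varphi .
$$

Form the Minkowski average of rotations of $B$, with a smooth density on angles in $[-\delta,\delta]$, and add a disc of radius $\delta$. The resulting set $B_\delta$ has a smooth boundary with positive curvature. Its chord at $(\varphi,u)$ is at least as long as the average of the corresponding chords of the rotated sets. The ratio of its width to theirs tends uniformly to one. Jensen's inequality now gives $\limsup_{\delta\to0}I(B_\delta)\le I(B)$, so $I(B)\ge\pi/2$.

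For the last assertion, take

$$
f(x)=(2\pi)^{-1}(\det A)^{1/2}\exp(-x^{\mathsf T}Ax/2)
$$

with $A$ random. A linear change of variable shows that the bivariate exponent function at lag $h$ depends only on the law of $h^{\mathsf T}Ah$.

In the first model, let $A$ be a uniform rotation of $\operatorname{diag}(\gamma,\gamma^{-1})$. In the second, let $A$ be the identity multiplied by $\gamma\cos^2U+\gamma^{-1}\sin^2U$, with $U$ uniform on $[0,2\pi)$. For every $h$, the law of $h^{\mathsf T}Ah$ is the same in both. The storm rates are $1/(2\pi)$ and $(\gamma+\gamma^{-1})/(4\pi)$, and their ratio takes every value above one. ∎

## C Proof of Theorem 3

Write $\alpha(x_1,\ldots,x_k)=\mathrm E|\bigcap_i(\mathcal B-x_i)|/\mathrm E|\mathcal B|$, and $\alpha(h)=\alpha(0,h)$. The bivariate exponent function at lag $h\neq0$ is (Schlather, 2002; Huser and Davison, 2012)

$$
\Big(\frac1{z_1}+\frac1{z_2}\Big)\Big(1-\frac{\alpha(h)}2\Big[1-\big\{1-2(1+\rho(h))w\big\}^{1/2}\Big]\Big),\qquad w=\frac{z_1z_2}{(z_1+z_2)^2}.
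$$

The first two terms of the expansion in $w$ give $\alpha(1+\rho)$ and $\alpha(1+\rho)^2$. Since $\rho>-1$, pairs determine $\alpha(h)$, and also $\rho(h)$ wherever $\alpha(h)>0$.

For three distinct points,

$$
\chi(\{x_1,x_2,x_3\})=\alpha(x_1,x_2,x_3)\,\sqrt{2\pi}\,\mathrm E\min_i\varepsilon(x_i)_+ .
$$

If some pairwise $\alpha$ is zero, so is $\alpha(x_1,x_2,x_3)$. Otherwise the expectation is known, and it is positive by non-singularity. The trivariate margins therefore determine all trivariate $\alpha$.

Fix $t>0$, $a>0$ and a unit vector $e$. At the points $(-ae,0)$, $(ae,0)$ and $(z,t)$, the value of $\alpha$ is

$$
\int N_t(dR,dV)\int_{\|y-ae\|<R,\ \|y+ae\|<R}1\{\|z-y-Vt\|<R\}\,dy, \tag{12}
$$

where $N_t(\cdot)=\mathrm E[(D-t)_+1\{(R,V)\in\cdot\}]/\mathrm E|\mathcal B|$. Let $N$ be the difference of the measures $N_t$ for two models with the same trivariate margins. Then (12) vanishes with $N$ in place of $N_t$, and $\int(R^2+R^4)\,d|N|<\infty$.

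Take the Fourier transform in $z$ at $ue$, with $u>0$. Let $d_R(u)$ be the transform of the indicator of the centred disc of radius $R$, and set

$$
\Lambda(dR)=d_R(u)\int e^{\mathrm itu\,e\cdot V}N(dR,dV),\qquad H(x)=\int(R^2-x^2)_+^{1/2}\,\Lambda(dR).
$$

Since $|d_R|\le\pi R^2$, the measure $\Lambda$ is finite, and $H$ is continuous and integrable on $(0,\infty)$. Integrating over the lens in (12) gives

$$
C(a)=\int_a^\infty\cos\{u(x-a)\}H(x)\,dx=0,\qquad a>0 .
$$

Let $S(a)$ be the same integral with sine in place of cosine. Then $S'=-uC=0$ and $S(\infty)=0$, so $S=0$. As $C'=-H+uS$, it follows that $H=0$. Consequently

$$
0=\int_a^\infty\frac{xH(x)}{(x^2-a^2)^{1/2}}\,dx=\frac\pi4\int(R^2-a^2)_+\,\Lambda(dR),\qquad a>0,
$$

and two differentiations with respect to $a^2$ give $\Lambda=0$.

This holds at every non-zero frequency $ue$. Disintegrate the finite signed measure $R^2N$ with respect to $R$, and apply the conclusion at a countable dense set of frequencies. For almost every $R$, continuity shows that the conditional Fourier transform in $V$ vanishes wherever $d_R$ does not. The zeros of $d_R$ are isolated, so $N=0$.

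Hence $N_t$ is determined for every $t>0$. Two differentiations in $t$ give the law of $(R,D,V)$ divided by $\mathrm E|\mathcal B|$, and normalization gives the law itself. The finite-dimensional distributions of $Z$ involve $\rho(h)$ only at lags that one storm can cover, that is, where $\alpha(h)>0$. They are therefore determined too.

It remains to show that pairs do not suffice. Let $A_R(s)$ be the area common to two discs of radius $R$ whose centres differ by $s$. The function $\alpha$ is even, and for $t\ge0$,

$$
\alpha(s,t)\,\mathrm E|\mathcal B|=\mathrm E\{(D-t)_+A_R(s-Vt)\}. \tag{13}
$$

Take non-zero smooth functions $\eta$ and $\phi$ with compact supports in $(0,\infty)$ and $\mathbb R^2$. With $\delta_1$ and $\delta_2$ denoting point masses, define

$$
L_t(dR,dV)=\eta(t)\,t^2\big\{\delta_1(dR)(A_2*\phi)(tV)-\delta_2(dR)(A_1*\phi)(tV)\big\}\,dV .
$$

The signed measure $(\partial^2L_D/\partial D^2)\,dD$ on $(R,D,V)$ is non-zero, compactly supported and of total mass zero. Integrating $(D-t)_+$ against it in $D$ returns $L_t$. Its contribution to the right side of (13) is therefore

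$$
\eta(t)\{A_1*A_2*\phi-A_2*A_1*\phi\}(s)=0 .
$$

Its normalized positive and negative parts are thus distinct laws with the same right side in (13). Taking $(s,t)=(0,0)$ shows that they have the same $\mathrm E|\mathcal B|$. They therefore have the same function $\alpha$ and, for any given $\rho$, the same bivariate margins. ∎
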